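# A Short Proof of the Power and Backlog Bounds for Wireless Powered Communication Networks With a Peak Power Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—Choi and Kim gave an online beamforming and scheduling algorithm for wireless powered communication networks, and bounded its average transmission power and data backlog. We give a short, self-contained proof of these bounds with the same constants. The model has finitely many i.i.d. channel states, bounded i.i.d. arrivals with rates inside the capacity region, and the original conditions on battery size and peak power. The proof is a chain of four inequalities, one each for the beamformer, the energy queues, the scheduler, and the data queues. It needs no joint Lyapunov function, conditional drift, or randomized comparison policy. Our benchmark power is computed under the peak power limit that the algorithm obeys. The printed benchmark omits this limit, and an example shows that the power bound can then fail. The bound on the total backlog holds for every admissible rate slack, and its node-by-node form holds for all slacks below an explicit threshold.**

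***Index Terms*—Wireless powered communication networks, energy beamforming, queue stability, drift-plus-penalty.**

## I. INTRODUCTION

In a wireless powered communication network (WPCN), an access point (AP) charges its nodes by radio, and the nodes spend this energy on uplink data. Most of the radiated energy is lost in propagation, so the AP should radiate no more than is needed to keep the data queues stable. Choi and Kim [1] proposed an algorithm for this task that uses only the current queue sizes and channel gains. Their main result [1, Theorem 1] bounds its average power and average backlog.

The established route to such bounds is the drift-plus-penalty method [2], [3]. The simplest version we know is that of Neely [4, Sec. II]. One forms a quadratic Lyapunov function of all queues, bounds its drift, shows that the algorithm minimizes the bound, and substitutes a stationary randomized policy. Huang and Neely [5] added the perturbation that keeps batteries from running empty. The method is applied to energy beamforming in [1], [6], and [7].

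In this paper, we instead follow the energy through the network. We regard each energy deficit as a price per unit of energy, and each data backlog as a price per bit. Measured against a benchmark, the excess power of the AP is at most the excess value harvested. Up to additive constants, this is at most the excess value spent, then at most the excess value of the bits served, and finally at most a negative multiple of the backlog. The theorem is this chain of inequalities.

The argument is simpler in two respects. First, one deterministic inequality for a scalar queue serves both kinds of queue and replaces the drift analysis. Second, each algorithm is compared directly with the variables of the benchmark problem. We therefore neither solve the semidefinite subproblem of [1, Lemma 1] nor convert the benchmark into an implementable policy. No result of the cited works is used in the proofs.

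The ingredients are classical. The scalar inequality is the squaring step of [2]–[4], and is also the regret bound of online gradient descent [8] against the zero comparator. Combining such a bound with a best response to prices is familiar from online allocation [9], [10]. The beamformer is handled by the Rayleigh bound, as in [6], and the battery induction follows the idea of [1] and [5]. Adding our four inequalities recovers the time-summed drift-plus-penalty inequality, so our contribution is a shorter derivation and not a new stability principle.

Two points in [1] need care. The benchmark must respect the peak power limit, since otherwise the power bound is false in general. Also, [1, Appendix E] moves a limit superior inside a sum, which is not valid in general. We prove the resulting node-by-node bound for all sufficiently small slacks $\epsilon$. This covers the assertion of [1], which is made for some $\epsilon>0$.

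Section II describes the model and Section III the benchmark. Section IV states the algorithm and the results, Section V gives the counterexample, and Section VI concludes. The proofs are in the appendices.

## II. SYSTEM MODEL

### A. Energy and Data Transmission Model

An AP with $K$ transmit antennas serves $N$ nodes in frames $t=1,2,\ldots$ of duration $T$. The channel state $m_t$ takes finitely many values $m$, with probabilities $p^{(m)}>0$. It determines the energy channel $\mathbf g_{t,n}=\mathbf g_n^{(m_t)}\in\mathbb C^{1\times K}$ and the data channel $h_{t,n}$ of each node $n$. We write $\mathbf G=\mathbf g^H\mathbf g$, with the same indices as $\mathbf g$.

A beamforming vector $\mathbf w_t$ has power $P_t=\|\mathbf w_t\|^2\le P_{\max}$. It delivers the energy $R_{t,n}=\eta T|\mathbf g_{t,n}\mathbf w_t|^2$ to node $n$, where $\eta$ is the harvesting efficiency. At most one node transmits in each frame. A node that spends $C_{t,n}\in[0,\rho_{\max}]$ can send $D_{t,n}=\theta(C_{t,n};h_{t,n})$ bits, where

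$$\theta(c;h)=WT\log_2\Big(1+\frac{|h|^2c}{N_0WT}\Big).$$

Here $W$ is the bandwidth and $N_0$ is the noise spectral density.

### B. Energy Queue and Data Queue Model

Node $n$ has a battery of capacity $\phi_n$ and receives $A_{t,n}\ge0$ new bits in frame $t$. Its stored energy and backlog obey

$$B_{t+1,n}=\min\{B_{t,n}-C_{t,n}+R_{t,n},\ \phi_n\},\qquad Q_{t+1,n}=[Q_{t,n}-D_{t,n}]^++A_{t,n}.\tag{1}$$

We call $x_{t,n}=\phi_n-B_{t,n}\ge0$ the energy deficit. Bold symbols such as $\mathbf x_t$ and $\mathbf Q_t$ collect the values of all nodes, and vector inequalities are componentwise.

The initial state is fixed. The pairs $(m_t,\mathbf A_t)$ are i.i.d. over frames, and $\mathbf A_t$ is bounded with mean $\mathbf a$. Let $R_{\max},C_{\max},D_{\max},A_{\max}$ be positive upper bounds on $R_{t,n},C_{t,n},D_{t,n},A_{t,n}$. For a process $Y_t$ and a horizon $\tau$, we write

$$\langle Y\rangle_\tau=\frac1\tau\sum_{t=1}^\tau\mathbb E[Y_t].$$

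## III. ENERGY TRANSMISSION POWER MINIMIZATION PROBLEM

For each channel state $m$, the variables of the benchmark are a matrix $\mathbf S^{(m)}\succeq0$, time fractions $q_n^{(m)}\ge0$ with $\sum_nq_n^{(m)}\le1$, and energies $\rho_n^{(m)}\in[0,\rho_{\max}]$. They define the following functions of $m_t$ alone:

$$\hat P_t=\operatorname{tr}\mathbf S^{(m_t)},\qquad \hat R_{t,n}=\eta T\operatorname{tr}\big(\mathbf G_{t,n}\mathbf S^{(m_t)}\big),$$

$$\hat C_{t,n}=q_n^{(m_t)}\rho_n^{(m_t)},\qquad \hat D_{t,n}=q_n^{(m_t)}\,\theta\big(\rho_n^{(m_t)};h_{t,n}\big).$$

The capacity region $\Lambda$ consists of the vectors $\mathbf b$ such that $\mathbb E[\hat{\mathbf D}_t]\ge\mathbf b$ for some choice of the variables. For $\mathbf b\in\Lambda$, let $P^*(\mathbf b)$ be the infimum of $\mathbb E[\hat P_t]$ subject to

$$\mathbb E[\hat{\mathbf R}_t]\ge\mathbb E[\hat{\mathbf C}_t],\qquad \mathbb E[\hat{\mathbf D}_t]\ge\mathbf b,\qquad \hat P_t\le P_{\max}.\tag{2}$$

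Clearly $P^*$ is nondecreasing.

The problem printed in [1, (40)–(46)] lacks the last constraint of (2). We denote its value by $P^\circ(\mathbf b)$. The two values agree whenever that problem has an optimal solution within the peak limit. The proof in [1, Appendix D] tacitly needs such a solution, because the algorithm optimizes only over powers up to $P_{\max}$.

## IV. STOCHASTIC OPTIMAL CONTROL ALGORITHM

### A. Energy Beamforming and Data Transmission Power Allocation

Fix $\lambda,\mu>0$. In our notation, the two algorithms of [1] are as follows. Ties are broken by a fixed measurable rule, and the choice of a principal eigenvector is unchanged by positive scaling of the matrix.

**Algorithm 1.** Let $z_t$ be the largest eigenvalue of

$$\mathbf F_t=\mu\eta T\sum_nx_{t,n}\mathbf G_{t,n},$$

and let $\mathbf u_t$ be a corresponding unit eigenvector. Set $\mathbf w_t=\sqrt{P_{\max}}\,\mathbf u_t$ if $z_t\ge\lambda$, and $\mathbf w_t=\mathbf 0$ otherwise.

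**Algorithm 2.** For each node, minimize

$$f_{t,n}(c)=\mu x_{t,n}c-Q_{t,n}\theta(c;h_{t,n})$$

over $c\in[0,\rho_{\max}]$. If the smallest of these minima is negative, the corresponding node transmits with its minimizing energy. Otherwise no node transmits.

Since $f_{t,n}$ is convex, its minimizer is the zero of its derivative,

$$\frac{Q_{t,n}WT}{\mu x_{t,n}\ln2}-\frac{N_0WT}{|h_{t,n}|^2},$$

clipped to $[0,\rho_{\max}]$. This is the explicit rule of [1]. If a denominator vanishes, any minimizer is taken.

### B. Performance Analysis

The first lemma concerns a single queue and involves no probability.

**Lemma 1:** If nonnegative sequences satisfy $y_{t+1}\le[y_t-s_t]^++v_t$, then

$$\sum_{t=1}^\tau y_ts_t\le\sum_{t=1}^\tau y_tv_t+\frac12\sum_{t=1}^\tau(s_t^2+v_t^2)+\frac{y_1^2}{2}.$$

*Proof:* See Appendix A.

The second lemma is all that the bounds require of the algorithms.

**Lemma 2:** For any benchmark variables with $\hat P_t\le P_{\max}$, Algorithms 1 and 2 satisfy, in every frame,

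$$\lambda(P_t-\hat P_t)\le\mu\,\mathbf x_t^T(\mathbf R_t-\hat{\mathbf R}_t),\tag{3}$$

$$\mu\,\mathbf x_t^T(\mathbf C_t-\hat{\mathbf C}_t)\le\mathbf Q_t^T(\mathbf D_t-\hat{\mathbf D}_t).\tag{4}$$

*Proof:* See Appendix B.

Algorithm 2 does not check whether the battery holds the energy it spends. To ensure that it does, [1, (69) and (70)] impose the following conditions for all $m$ and $n$.

- **(E1)** $\mu\eta T(\phi_n-2\rho_{\max})\|\mathbf g_n^{(m)}\|^2\ge\lambda$.
- **(E2)** $\eta TP_{\max}|\mathbf g_n^{(m)}\mathbf u|^2\ge\rho_{\max}$ whenever $\mathbf u$ is the chosen principal unit eigenvector of $\sum_i\kappa_i\mathbf G_i^{(m)}$, where $\kappa_n=\phi_n-2\rho_{\max}$ and $0\le\kappa_i\le\phi_i-\rho_{\max}$ for $i\ne n$.

In the upper limit on $\kappa_i$, we read the $\phi_n$ of [1] as $\phi_i$. The two readings agree for equal batteries.

The next lemma shows that the algorithm is implementable and the benchmark is finite. Put $P_0=\rho_{\max}/(\eta T\min_{m,n}\|\mathbf g_n^{(m)}\|^2)$.

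**Lemma 3:** Assume (E1) and (E2).

1. If $\mathbf B_1\ge\rho_{\max}\mathbf 1$, then $\mathbf B_t\ge\rho_{\max}\mathbf 1\ge\mathbf C_t$ for all $t$.
2. We have $P^*\le P_0\le P_{\max}$ on $\Lambda$. Moreover, $P^*=P^\circ$ on $\Lambda$ if $P_{\max}\ge P_0/\min_mp^{(m)}$, and in particular if there is only one channel state.

*Proof:* See Appendix C.

We can now state the main theorem. The constant $\Upsilon$ below is that of [1]:

$$\Upsilon=\frac N2\big(\mu R_{\max}^2+\mu C_{\max}^2+D_{\max}^2+A_{\max}^2\big),\qquad J(\epsilon)=\Upsilon+\lambda P^*(\mathbf a+\epsilon\mathbf 1).$$

**Theorem 1:** Suppose that Algorithms 1 and 2 are used, that (E1) and (E2) hold, and that $\mathbf B_1\ge\rho_{\max}\mathbf 1$. Let $\mathbf a$ be in the interior of $\Lambda$, and take any $\delta>0$ with $\mathbf a+\delta\mathbf 1\in\Lambda$. Then no node spends more energy than it has stored, and for all $\epsilon\in[0,\delta]$ and $\tau\ge1$,

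$$\lambda\langle P\rangle_\tau+\epsilon\sum_n\langle Q_n\rangle_\tau\le J(\epsilon)+\frac{\mu\|\mathbf x_1\|^2+\|\mathbf Q_1\|^2}{2\tau}.\tag{5}$$

Consequently, for all $\epsilon\in(0,\delta]$,

$$\limsup_{\tau\to\infty}\langle P\rangle_\tau\le\frac{J(0)}\lambda\le\frac{J(\epsilon)}\lambda,\qquad \limsup_{\tau\to\infty}\sum_n\langle Q_n\rangle_\tau\le\frac{J(\epsilon)}\epsilon.\tag{6}$$

For all $0<\epsilon\le\delta J(0)/(NJ(\delta))$, we also have

$$\sum_n\limsup_{\tau\to\infty}\langle Q_n\rangle_\tau\le\frac{J(\epsilon)}\epsilon.\tag{7}$$

*Proof:* See Appendix D.

With the peak-limited benchmark, the first bound in (6) is [1, (73)]. The bound (7) is [1, (72)], whose right side we take as derived from [1, (84)]. Whenever $P^*=P^\circ$, for example under the condition in Lemma 3, these are the original bounds unchanged.

For $\epsilon$ above the stated threshold, we claim only the total-backlog bound in (6). This is also what the summation in [1, Appendix E] justifies.

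## V. NUMERICAL EXAMPLE

We show that $P^*$ cannot in general be replaced by $P^\circ$ in the power bound. Let $N=K=1$, $\eta T=\mu=\rho_{\max}=P_{\max}=1$, $\theta(c;h)=\log_2(1+c)$, and $A_t=1/2$. Let $|g_t|^2=10$ with probability $0.01$, and $|g_t|^2=1$ otherwise. Take $\lambda=1000$ and $B_1=\phi=1002$. Then (E1) and (E2) hold, $a=1/2$ is interior to $\Lambda=(-\infty,1]$, and $\Upsilon<52$.

Without the peak limit, the benchmark may radiate power $10$ in the strong state and nothing otherwise. The mean harvest is then $1$, which supports every rate in $\Lambda$. Hence $P^\circ\le0.1$ on $\Lambda$, and the printed bound would give $\limsup_\tau\langle P\rangle_\tau<0.16$ for every admissible $\epsilon$.

On the other hand, (6) implies that $\mathbb E[Q_{\tau+1}]/\tau\to0$ along a subsequence. By (1), it follows that $\limsup_\tau\langle D\rangle_\tau\ge1/2$. Since $D_t\le C_t/\ln2$ and $B_t\ge0$,

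$$(\ln2)\langle D\rangle_\tau\le\langle C\rangle_\tau\le\langle R\rangle_\tau+\frac\phi\tau\le\langle P\rangle_\tau+0.09+\frac\phi\tau.$$

The last step holds because $R_t=P_t$ in the weak state and $R_t\le P_t+9$ in the strong state. Therefore $\limsup_\tau\langle P\rangle_\tau\ge\frac12\ln2-0.09>0.25$, which contradicts the printed bound.

## VI. CONCLUSION

We have derived the power and backlog guarantees of the Choi–Kim algorithm from one scalar queue inequality and two per-frame comparisons. The guarantees hold against a benchmark that obeys the peak power limit, and the power guarantee can fail against one that does not. We leave open whether (7) holds for every $\epsilon\in(0,\delta]$.

## APPENDIX A: PROOF OF LEMMA 1

Since $0\le[y_t-s_t]^+\le\min\{y_t,|y_t-s_t|\}$, we have

$$y_{t+1}^2\le(y_t-s_t)^2+2y_tv_t+v_t^2=y_t^2-2y_t(s_t-v_t)+s_t^2+v_t^2.$$

Sum over $t\le\tau$ and use $y_{\tau+1}^2\ge0$. ∎

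## APPENDIX B: PROOF OF LEMMA 2

We drop the frame and state indices. We have $\mu\mathbf x^T\mathbf R=\mathbf w^H\mathbf F\mathbf w=zP$. Since $\mathbf F\preceq z\mathbf I$ and $\mathbf S\succeq0$, we also have $\mu\mathbf x^T\hat{\mathbf R}=\operatorname{tr}(\mathbf F\mathbf S)\le z\hat P$. The threshold rule and $0\le\hat P\le P_{\max}$ give $(z-\lambda)(P-\hat P)\ge0$. Thus

$$\lambda(P-\hat P)\le z(P-\hat P)\le\mu\mathbf x^T(\mathbf R-\hat{\mathbf R}).$$

Next, $f^*=\mu\mathbf x^T\mathbf C-\mathbf Q^T\mathbf D$ is the minimum of $f_n(c)$ over all $n$ and $c\in[0,\rho_{\max}]$. It is nonpositive because $f_n(0)=0$. Since $\sum_nq_n\le1$,

$$f^*\le\sum_nq_nf^*\le\sum_nq_nf_n(\rho_n)=\mu\mathbf x^T\hat{\mathbf C}-\mathbf Q^T\hat{\mathbf D}.\qquad∎$$

## APPENDIX C: PROOF OF LEMMA 3

1) Suppose that $\mathbf B_t\ge\rho_{\max}\mathbf 1$, and fix $n$. Since $\phi_n>2\rho_{\max}$ by (E1), it suffices to show that $B_{t,n}-C_{t,n}+R_{t,n}\ge\rho_{\max}$. This is clear if $B_{t,n}\ge2\rho_{\max}$.

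Otherwise $x_{t,n}>\phi_n-2\rho_{\max}$. Then $z_t\ge\mu\eta Tx_{t,n}\|\mathbf g_{t,n}\|^2\ge\lambda$ by (E1), so the AP transmits. Scale $\mathbf x_t$ down until its $n$th entry equals $\phi_n-2\rho_{\max}$. The result is one of the vectors $\boldsymbol\kappa$ in (E2), and it gives the same beam. Hence $R_{t,n}\ge\rho_{\max}\ge C_{t,n}$, which completes the induction.

2) Taking $\kappa_i=0$ for $i\ne n$ in (E2) gives $P_0\le P_{\max}$. Given fractions and energies that support $\mathbf b\in\Lambda$, put

$$\mathbf S^{(m)}=P_0\sum_nq_n^{(m)}\mathbf G_n^{(m)}/\|\mathbf g_n^{(m)}\|^2.$$

Then $\hat P_t\le P_0$ and $\hat R_{t,n}\ge q_n^{(m_t)}\rho_{\max}\ge\hat C_{t,n}$, so $P^\circ\le P^*\le P_0$.

The problem without the peak limit has compact sublevel sets, and hence an optimal solution. That solution satisfies $p^{(m)}\operatorname{tr}\mathbf S^{(m)}\le P_0$ for every $m$. It therefore obeys the peak limit if $P_{\max}\ge P_0/\min_mp^{(m)}$. ∎

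## APPENDIX D: PROOF OF THEOREM 1

The first assertion is part 1 of Lemma 3. Fix benchmark variables satisfying (2) for $\mathbf b=\mathbf a+\epsilon\mathbf 1$, and omit the subscript $\tau$. All variables are bounded over a finite horizon, so all expectations exist.

By (1), $x_{t+1,n}=[x_{t,n}+C_{t,n}-R_{t,n}]^+\le[x_{t,n}-R_{t,n}]^++C_{t,n}$. Lemma 1 thus applies to every deficit and every backlog, and gives

$$\mu\langle\mathbf x^T\mathbf R\rangle\le\mu\langle\mathbf x^T\mathbf C\rangle+\Upsilon_E,\qquad\langle\mathbf Q^T\mathbf D\rangle\le\langle\mathbf Q^T\mathbf A\rangle+\Upsilon_D,\tag{8}$$

where

$$\Upsilon_E=\frac\mu2\Big(NR_{\max}^2+NC_{\max}^2+\frac{\|\mathbf x_1\|^2}\tau\Big),\qquad\Upsilon_D=\frac12\Big(ND_{\max}^2+NA_{\max}^2+\frac{\|\mathbf Q_1\|^2}\tau\Big).$$

The vectors $\mathbf x_t$ and $\mathbf Q_t$ are nonnegative and independent of $(m_t,\mathbf A_t)$. Hence (2) gives

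$$\langle\mathbf x^T\hat{\mathbf R}\rangle\ge\langle\mathbf x^T\hat{\mathbf C}\rangle,\qquad\langle\mathbf Q^T\hat{\mathbf D}\rangle\ge\langle\mathbf Q^T\mathbf A\rangle+\epsilon\sum_n\langle Q_n\rangle.\tag{9}$$

Therefore

$$\begin{aligned}
\lambda\langle P-\hat P\rangle
&\le\mu\langle\mathbf x^T(\mathbf R-\hat{\mathbf R})\rangle&&\text{beamformer, by (3)}\\
&\le\mu\langle\mathbf x^T(\mathbf C-\hat{\mathbf C})\rangle+\Upsilon_E&&\text{energy queues, by (8) and (9)}\\
&\le\langle\mathbf Q^T(\mathbf D-\hat{\mathbf D})\rangle+\Upsilon_E&&\text{scheduler, by (4)}\\
&\le-\epsilon\sum_n\langle Q_n\rangle+\Upsilon_E+\Upsilon_D&&\text{data queues, by (8) and (9).}
\end{aligned}$$

Taking the infimum of $\langle\hat P\rangle$ over the benchmark variables proves (5).

Both terms on the left of (5) are nonnegative, and $J$ is nondecreasing. Letting $\tau\to\infty$, once with slack $0$ and once with slack $\epsilon$, gives (6).

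Finally, (6) with slack $\delta$ bounds each $\limsup_\tau\langle Q_n\rangle_\tau$ by $J(\delta)/\delta$. For $\epsilon$ in the range of (7), their sum is at most $NJ(\delta)/\delta\le J(0)/\epsilon\le J(\epsilon)/\epsilon$. ∎
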